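\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\mrg}{\textsc{MRG}\xspace}
\newcommand{\gon}{\textsc{Gon}\xspace}

\begin{document}

\title{\Large Tight Bounds for Deterministic Parallel $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard deterministic MapReduce algorithm for metric $k$-center applies Gonzalez's greedy procedure repeatedly to blocks of the input. On machines of capacity $O(k(n/k)^{1/r})$ it takes $r$ rounds and is a $2r$-approximation.

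We make the dependence of the ratio on $r$ logarithmic. With linear total space, and capacity larger by an arbitrarily small power of $n$, our deterministic algorithm has ratio $2\lceil\log_2r\rceil+2$ in a constant number of rounds, and $2\lfloor\log_2r\rfloor+2$ in polylogarithmically many. When the optimum may place its centers anywhere in the metric space, the second ratio is exactly optimal for every $r$, among deterministic algorithms that use a distance oracle. When the optimum must use input points, it is optimal within a factor of two. We also show that a deterministic ratio below $3$ requires $\Omega(k)$ rounds. In contrast, randomization gives ratio exactly $2$ in two rounds, and $2+\eps$ in $r$ rounds.
\end{abstract}

\paragraph*{Keywords}
Clustering, $k$-center, MapReduce, derandomization, lower bounds.

\section{Introduction}

A data set that is too large for one machine is commonly clustered in stages. Each machine summarizes its share, the summaries are summarized in turn, and eventually what remains is small enough to cluster directly. Every stage adds error, so smaller machines give worse solutions. We ask how much of this loss is necessary for the $k$-center problem.

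\subsection{Clustering algorithms}

Let $V$ be a set of $n>k$ points in a metric space with distance $d$. For point sets $X$ and $C$, let $\rad(X,C)=\max_{x\in X}d(x,C)$, which is zero if $X$ is empty.

\begin{definition}[$k$-\textsc{Center}]
Choose $C\subseteq V$ with $|C|\le k$ so as to minimize $\rad(V,C)$. The minimum is denoted by $\OPT$.
\end{definition}

Let $\OPT^*\le\OPT$ be the minimum when the centers may lie anywhere in the metric space. An algorithm, which always returns input points, has \emph{ratio} $\alpha$ if its radius is at most $\alpha\cdot\OPT$. It has \emph{strong ratio} $\alpha$ if its radius is at most $\alpha\cdot\OPT^*$. We fix a partition of $V$ into at most $k$ \emph{optimal clusters}, each of diameter at most $2\OPT^*$.

Gonzalez's algorithm~\cite{gon}, \gon, starts from any point and repeatedly adds the point farthest from those already chosen. It has strong ratio $2$, and achieving any smaller constant ratio is NP-hard~\cite{hn}.

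\subsection{Parallel algorithms}

We use MapReduce~\cite{dg,ksv} as McClintock and Wirth do~\cite{mw}. In each round, a mapper sends every record to one or more reducers, and each reducer then performs a polynomial-time computation. The \emph{capacity} is the memory of one reducer, and the \emph{total space} is the memory used by all reducers in a round. The points are numbered $1,\dots,n$, and ties are broken by number. A point, a distance, or an integer of $O(\log n)$ bits occupies one word. A reducer can evaluate $d$ on any two points that it holds, and there is no other access to the metric.

For an integer $r\ge2$, put
\[
c_r=k\,(n/k)^{1/r}.
\]
The algorithm \mrg of McClintock and Wirth splits the current points into blocks, replaces each block by the $k$ centers that \gon finds in it, and repeats. Each round costs $2\OPT^*$. With capacity $O(c_r)$ it therefore takes $r$ rounds and has strong ratio $2r$. In particular, it has ratio $4$ with capacity $O(\sqrt{nk})$.

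\subsection{Our contribution}

Our main result reduces the deterministic ratio from $2r$ to $2\lfloor\log_2r\rfloor+2$ (Theorem~\ref{thm:upper}). Ratio $4$ thus needs capacity about $c_3$ in place of $c_2$. Ratio $6$ needs $c_7$ in place of $c_3$, and ratio $8$ needs $c_{15}$ in place of $c_4$. The algorithm uses more rounds than \mrg, but a constant number suffices if the floor is replaced by a ceiling.

We prove a matching lower bound on the strong ratio (Theorem~\ref{thm:lower}). It holds even for a number of rounds polynomial in $k$, and with unlimited local computation. For the ordinary ratio our lower bound is $\max\{3,\lfloor\log_2r\rfloor+1\}$, which determines the order of growth but not the constant.

These barriers are specific to deterministic algorithms. Sampling gives ratio $2$ in two rounds and $2+\eps$ in $r$ rounds, with essentially the capacity of \mrg (Theorems~\ref{thm:two} and~\ref{thm:many}). Table~\ref{tab} compares the algorithms. Our results are theoretical, and we report no experiments.

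\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Algorithms with total space $O(n)$. Here $r$, $\gamma>0$ and $\eps>0$ are fixed, as is the failure probability of the randomized algorithms.}
\label{tab}
\medskip
\begin{tabular}{l|l|c|c|c}
\hline
Algorithm & Type & Strong ratio & Rounds & Capacity\\ \hline
\mrg~\cite{mw} & deterministic & $2r$ & $r$ & $O(c_r)$\\
Theorem~\ref{thm:upper}(a) & deterministic & $2\lceil\log_2r\rceil+2$ & $O(1)$ & $O(c_rn^\gamma)$\\
Theorem~\ref{thm:upper}(b) & deterministic & $2\lfloor\log_2r\rfloor+2$ & $O(\log^3n)$ & $O(c_rn^\gamma)$\\
Theorem~\ref{thm:two} & randomized & $2$ & $2$ & $O(c_2)$\\
Theorem~\ref{thm:many} & randomized & $2+\eps$ & $r$ & $O(c_r)$\\ \hline
\end{tabular}
\end{table}

\section{Related work}

\subsection{Approximations}

Ene et al.~\cite{eim} gave a randomized $10$-approximation in $O(r)$ rounds with capacity $\mathrm{poly}(k)\,n^{1/r}$. Im and Moseley~\cite{im} obtained a randomized $2$-approximation in three rounds when $\OPT$ is known, and announced a four-round version without that assumption. Haqi and Zarrabi-Zadeh~\cite{hz} gave a randomized $(2+\eps)$-approximation in a constant number of rounds. Stronger results are known for doubling metrics~\cite{cpp} and Euclidean space~\cite{cggj}.

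Malkomes et al.~\cite{mal} analyzed the two-round case of \mrg. Chiplunkar et al.~\cite{ckr} showed that its ratio of $4$ is optimal when each machine receives an adversarial share of the input and sends a small subset to a coordinator. Their bound covers randomized algorithms, but only this pattern of communication. Ours covers deterministic algorithms with any pattern.

A preprint of Aghamolaei and Ghodsi~\cite{ag} states a deterministic three-round $2$-approximation. That claim is incompatible with Theorem~\ref{thm:lower}(b). Its proof asserts that the machines together select at most one point from each optimal cluster. However, the shared representatives of a cluster can all be covered by a center from another cluster, after which different machines can select different points of the first cluster. Apart from this claim, we know of no deterministic improvement on the ratio $2r$ in general metrics with linear total space and $o(k)$ rounds.

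\subsection{Techniques}

Our group sizes grow doubly exponentially, as in Valiant's parallel maximum algorithm~\cite{val}. Ajtai et al.~\cite{afhn} found the same kind of trade-off between error and work for selection with imprecise comparisons. Lemma~\ref{lem:finish} adapts the independent set algorithm of Luby~\cite{luby} and Alon et al.~\cite{abi}, and derandomizes it by gradual rounding, in the spirit of Faour et al.~\cite{fggkr}. Adversaries that move heavily queried points away from the others have been used for median problems~\cite{chang,cf} and for dynamic clustering~\cite{bef}. Ours must do this at several scales at once, while keeping the number of clusters below $k$.

The randomized algorithms build on the sample-and-prune method of Kumar et al.~\cite{kmvv}. Liu and Vondr\'ak~\cite{lv} save a round by giving every machine the same sample, and we do likewise. Retaining the points that would have changed a computation on the sample goes back to Clarkson~\cite{cla}. The staggered guesses in Section~\ref{sec:many} come from streaming algorithms~\cite{guha,mk}.

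\section{Deterministic parallel \emph{k}-center}

After its first round, \mrg leaves most of the total space idle. We use this space to compare all pairs in groups that are much larger than one machine. The difficulty is to summarize such a group deterministically at a cost of only $2\OPT^*$.

\subsection{Description}

Fix $r\ge2$ and $0<\gamma<1$, and let
\[
\lambda=(n/k)^{1/r},\qquad \beta=\gamma/2,\qquad c=\lceil k\lambda n^\gamma\rceil .
\]
Hidden constants in this section may depend on $r$ and $\gamma$. We assume that $n$ is sufficiently large and that $c<n$, since otherwise one reducer can run \gon. As $c\ge n^\gamma$, sorting and prefix sums on polynomially many words take $O(1)$ deterministic rounds and linear space~\cite{good,gsz}. Hence so do grouping records by key, and computing a sum or an order statistic for each key.

Algorithm~\ref{alg:det} reduces the input $j$ times and then selects the centers. We will take $j$ to be $\log_2r$, rounded up or down.

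\begin{algorithm}
\caption{$\texttt{Reduce}(V,k,j)$}
\label{alg:det}
\begin{algorithmic}[1]
\small
\STATE Split $V$ into $\lceil n/c\rceil$ blocks of at most $c$ points, run \gon on each, and let $A_1$ be the union of the centers.
\FOR{$i=1,\dots,j-1$}
\IF{$|A_i|\le c$}
\STATE $A_{i+1}\gets A_i$
\ELSE
\STATE Split $A_i$ into $\lceil|A_i|/g_i\rceil$ groups of at most $g_i=\min\{|A_i|,\lceil c\lambda^{2^i-1}\rceil\}$ points.
\STATE Apply Lemma~\ref{lem:cover} to all groups in parallel, and let $A_{i+1}$ be the union of the results.
\ENDIF
\ENDFOR
\STATE If $|A_j|\le c$, run \gon on $A_j$; otherwise apply Lemma~\ref{lem:finish} to $A_j$. Return the centers found.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation}

A set is \emph{$\tau$-separated} if its pairwise distances all exceed $\tau$. We first record the standard analysis of \gon, in a form that allows some centers to be given in advance.

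\begin{lemma}\label{lem:gon}
Let $X\subseteq V$, and let $A\subseteq V$ be $2\OPT^*$-separated, with $1\le|A|\le k$. Starting from $A$, add the point of $X$ farthest from the current set, $k-|A|$ times. The resulting set $C$ satisfies $\rad(X,C)\le2\OPT^*$.
\end{lemma}

\begin{proof}
Otherwise every added point was farther than $2\OPT^*$ from its predecessors. Together with the point of $X$ farthest from $C$, we get $k+1$ points that are $2\OPT^*$-separated. But two of them share an optimal cluster.
\end{proof}

To summarize a large group, we use the following consequence of the extractors of Guruswami, Umans and Vadhan~\cite[Theorem~1.5]{guv}. For every $\alpha\in(0,1)$ there is a constant $a$ such that, for all integers $b\ge\kappa\ge1$ and all $\xi\in(0,1/2)$, there is an efficiently computable map
\[
\Ext\colon\{0,1\}^b\times[D]\to\{0,1\}^\mu,\qquad D\le(b/\xi)^a,\qquad \mu=\lceil(1-\alpha)\kappa\rceil,
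\]
with this property: if $|K|\ge2^\kappa$, then $\Ext(K\times[D])$ contains all but a $\xi$ fraction of $\{0,1\}^\mu$.

\begin{lemma}\label{lem:cover}
Let $X\subseteq V$ have at most $g$ points, where $c\le g\le n$. A set $Y\subseteq X$ with $|Y|=O(kn^\beta)$ and $\rad(X,Y)\le2\OPT^*$ can be computed deterministically in $O(1)$ rounds, with capacity $O(c)$ and total space $O(n^\beta g^2/c)$.
\end{lemma}

\begin{proof}
Take $\alpha=\beta/4$ and $b=\lceil\log_2(n+1)\rceil$, and identify each point with its number. Put $\eta=n^{-\theta}$ and $\xi=\eta^2/8$, where the constant $0<\theta\le\beta/8$ is small enough that $D\le n^{\beta/4}$.

We maintain a set $U$ of uncovered points, initially $X$, and write $u=|U|$. If $u\le kn^\beta$, we add $U$ to $Y$ and stop. Otherwise we perform a pass that adds at most $kn^\beta$ points to $Y$ and leaves at most $5\eta u$ points uncovered. There are thus $O(1/\theta)$ passes.

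\emph{The candidates.} Let $\kappa=\lfloor\log_2(\xi u/k)\rfloor\ge1$. For $z\in\{0,1\}^\mu$, define
\[
B_z=\{x\in U:\Ext(x,y)=z\text{ for some }y\}.
\]
Restrict the optimal clusters to $U$, and choose $z$ uniformly. The clusters with fewer than $2^\kappa$ points hold at most $\xi u$ points in all. Every other cluster misses $B_z$ with probability at most $\xi$. The expected number of points of $U$ farther than $2\OPT^*$ from $B_z$ is therefore at most $2\xi u=\eta^2u/4$. Also, $2^\mu\ge2^\kappa n^{-\beta/4}$, so
\[
\mathbf E|B_z|\le uD/2^\mu\le 2kn^{\beta/2}/\xi\le16kn^{3\beta/4}.
\]
Call $z$ a \emph{candidate} if $1\le|B_z|\le kn^\beta$. By Markov's inequality, there is a candidate $z_0$ such that at most $\eta^2u$ points of $U$ are farther than $2\OPT^*$ from $B_{z_0}$.

\emph{Choosing a candidate.} We must do this without knowing $\OPT^*$. Split $U$ as evenly as possible into $t=\lceil u/c\rceil$ blocks, so that each has between $u/(2t)$ and $2u/t$ points. For a candidate $z$ and a block $P$, let $\tau_{z,P}$ be the least $\tau\ge0$ such that at most $\eta|P|$ points of $P$ are farther than $\tau$ from $B_z$. Let $\tau_z$ be the least $\tau\ge0$ such that $\tau_{z,P}>\tau$ for at most $2\eta t$ blocks. Choose the candidate $z$ minimizing $\tau_z$, add $B_z$ to $Y$, and remove from $U$ all points within $\tau_z$ of $B_z$.

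A block with $\tau_{z_0,P}>2\OPT^*$ has more than $\eta u/(2t)$ points farther than $2\OPT^*$ from $B_{z_0}$. There are thus at most $2\eta t$ such blocks, and $\tau_z\le\tau_{z_0}\le2\OPT^*$. The number of points left in $U$ is at most $\eta u+2\eta t\cdot2u/t=5\eta u$.

\emph{Implementation.} Sorting the $uD$ pairs $(\Ext(x,y),x)$ produces the sets $B_z$. Each candidate set has at most $c$ points, so prefix sums pack these sets into $O(1+uD/c)$ bundles, each of total size at most $2c$. One reducer for each pair of a bundle and a block computes the corresponding $O(c)$ values $\tau_{z,P}$. Sorting then finds the values $\tau_z$ and their minimum, and the chosen set is sent to every block. The pass takes $O(1)$ rounds and space $O(c\cdot(gD/c)\cdot(g/c))$.
\end{proof}

With more rounds, the summary can be reduced to $k$ points at the same cost.

\begin{lemma}\label{lem:finish}
Under the hypotheses of Lemma~\ref{lem:cover}, and with the same capacity and total space, a set $C\subseteq X$ with $|C|\le k$ and $\rad(X,C)\le2\OPT^*$ can be computed deterministically in $O(\log^3n)$ rounds.
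\end{lemma}

\begin{proof}
Assume $|X|>k$. For a threshold $\tau$, consider the graph joining distinct points of $X$ at distance at most $\tau$. We first find a maximal independent set in $O(\log^2n)$ rounds, without storing the edges. Split $X$ into $O(g/c)$ blocks of at most $c$ points, and assign a reducer to each pair of blocks. If every vertex carries $O(1)$ words, these reducers can compute a sum over the neighbors of every vertex in $O(1)$ rounds and space $O(g^2/c)$. We can afford polylogarithmically many such computations in parallel.

\emph{One phase.} Move the isolated vertices to the independent set. Let $e$ be the number of edges remaining, and order the vertices by increasing degree. Let $N^-(v)$ and $N^+(v)$ be the earlier and later neighbors of $v$. Call $v$ \emph{good} if $|N^-(v)|\ge\deg(v)/3$. Any other vertex has $|N^-(v)|\le|N^+(v)|/2$. Hence at least half of the edges have a good later endpoint, and the degrees of the good vertices sum to at least $e/2$.

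For a vector $x$ indexed by the vertices, define
\[
M_v(x)=\sum_{u\in N^-(v)}x_u,\qquad
J_v(x)=\sum_{u\in N^-(v)}\ \sum_{w\in N^+(u)}x_ux_w,\qquad
P_v(x)=M_v(x)^2-\sum_{u\in N^-(v)}x_u^2 .
\]
Let $x^0_u$ be the largest power of two not exceeding $1/(4\deg u)$. For good $v$, let $m_v=M_v(x^0)\ge1/24$, and let $q_v$ be the largest power of two not exceeding $1/(2+2m_v)$. Then $q_vm_v\ge1/100$. Summing over good vertices, put
\[
F^+(x)=\sum_v\deg(v)\,(2q_v-q_v^2)M_v(x),\qquad
F^-(x)=\sum_v\deg(v)\bigl(2q_vJ_v(x)+q_v^2P_v(x)\bigr).
\]
Both polynomials have nonnegative coefficients. The first is linear, and the second has only monomials $x_ux_w$ with $u\ne w$. Both can be evaluated with $O(1)$ sums over neighbors.

Suppose that $x$ is a $0/1$ vector. Let $I$ be the set of vertices $u$ with $x_u=1$ and $x_w=0$ for all $w\in N^+(u)$. This set is independent. The number $y=|I\cap N^-(v)|$ lies between $M_v-J_v$ and $M_v$, and $M_v^2=M_v+P_v$. Hence
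\[
\mathbf 1[y>0]\ \ge\ 2q_vy-q_v^2y^2\ \ge\ 2q_v(M_v-J_v)-q_v^2(M_v+P_v).
\]
Deleting $I$ and its neighbors therefore removes at least $(F^+(x)-F^-(x))/2$ edges.

At $x^0$ we have $J_v\le m_v/4$ and $P_v\le m_v^2$, so $v$ contributes at least $\deg(v)q_vm_v$ to $F^+-F^-$. It contributes at most twice this amount to $F^+$. Consequently
\[
F^-(x^0)\le F^+(x^0)/2\qquad\text{and}\qquad F^+(x^0)\ge e/200 .
\]

\emph{Rounding.} Let $T=\lceil\log_2 8n\rceil$ and $\zeta=1/(20T)$. There is an explicit sample space of $\mathrm{poly}(\log n,1/\zeta)$ vectors $\sigma\in\{-1,1\}^n$ in which $|\mathbf E\sigma_u|\le\zeta$ and $|\mathbf E\sigma_u\sigma_w|\le\zeta$ for all $u\ne w$~\cite{nn}. A rounding step replaces each $x_u\in(0,1)$ by $(1+\sigma_u)x_u$. Starting from $x^0$, the vector is integral after $T$ steps.

On average over $\sigma$, a step multiplies $F^+$ by at least $1-\zeta$, and $F^-$ by at most $1+3\zeta$. Define $\Phi_t=(1-\zeta)^tF^+-(1+3\zeta)^tF^-$. When $t$ steps remain, we try all $\sigma$ in parallel and keep the outcome $x'$ maximizing $\Phi_{t-1}$, so that $\Phi_{t-1}(x')\ge\Phi_t(x)$. The final vector satisfies
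\[
F^+(x)-F^-(x)\ge\Phi_T(x^0)\ge0.95\,F^+(x^0)-1.2\,F^-(x^0)\ge e/600 .
\]
We add $I$ to the independent set, and delete it and its neighbors. A phase takes $O(\log n)$ rounds and removes a constant fraction of the edges, so $O(\log n)$ phases give a maximal independent set.

\emph{The threshold.} Say that $\tau$ \emph{succeeds} if the set found has at most $k$ points. Zero fails, and the diameter of $X$ succeeds. Maintain a failing value $\tau^-$ and a succeeding value $\tau^+>\tau^-$. Each reducer finds the median of its distances that lie strictly between them. We test the median of these medians, weighted by the numbers of such distances, which eliminates at least a quarter of the distances in the interval. After $O(\log n)$ tests none remain. The failure of $\tau^-$ then gives $k+1$ points at pairwise distance at least $\tau^+$, so $\tau^+\le2\OPT^*$. We return the maximal independent set for $\tau^+$.
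\end{proof}

\subsection{Multi-round analysis}

\begin{theorem}\label{thm:upper}
Fix $r\ge2$ and $\gamma>0$. For all $n$ and $k$, with capacity $O(c_rn^\gamma)$ and total space $O(n)$, there are deterministic algorithms for $k$-center with
\begin{enumerate}
\item[(a)] strong ratio $2\lceil\log_2r\rceil+2$, in $O(1)$ rounds;
\item[(b)] strong ratio $2\lfloor\log_2r\rfloor+2$, in $O(\log^3n)$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:gon}--\ref{lem:finish} and the triangle inequality, Algorithm~\ref{alg:det} has strong ratio $2j+2$. We claim that, for every $i$,
\begin{equation}\label{eq:size}
|A_i|\le c\qquad\text{or}\qquad|A_i|\le n^{1-\beta}/\lambda^{2^i-1}.
\end{equation}
For $i=1$, we have $|A_1|\le2kn/c\le n^{1-\beta}/\lambda$. Suppose that~\eqref{eq:size} holds for $i$ and that $|A_i|>c$. If there is one group, then $|A_{i+1}|=O(kn^\beta)\le c$. Otherwise there are at most $2|A_i|/(c\lambda^{2^i-1})$ groups, and
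\[
|A_{i+1}|=O\!\left(\frac{kn^\beta|A_i|}{c\lambda^{2^i-1}}\right)=O\!\left(\frac{n^{-\beta}|A_i|}{\lambda^{2^i}}\right)\le\frac{n^{1-\beta}}{\lambda^{2^{i+1}-1}} .
\]
This proves~\eqref{eq:size}. It follows that the groups of $A_i$ together use space
\begin{equation}\label{eq:space}
O\bigl((|A_i|/g_i)\cdot n^\beta g_i^2/c\bigr)=O\bigl(n^\beta|A_i|\lambda^{2^i-1}\bigr)=O(n).
\end{equation}

For (a), take $j=\lceil\log_2r\rceil$. Then $n/\lambda^{2^j-1}\le n/\lambda^{r-1}=k\lambda\le c$, so the last line runs \gon on one reducer.

For (b), take $j=\lfloor\log_2r\rfloor$, so that $r\le2^{j+1}-1$. If $|A_j|>c$, then~\eqref{eq:size} gives $|A_j|\le k\lambda^{r-2^j+1}\le c\lambda^{2^j-1}$. Thus $A_j$ forms a single group, and~\eqref{eq:space} also bounds the space used by Lemma~\ref{lem:finish}.
\end{proof}

If $k\le n^{1-\Omega(1)}$, then $c_{r+1}n^\gamma\le c_r$ for small enough $\gamma$. The theorem then holds at the capacity $O(c_r)$ of \mrg, with $r+1$ in place of $r$ inside the logarithms.

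\section{Lower bounds}

An \emph{$(R,Q)$-algorithm} is a deterministic procedure that asks for the distances of at most $Q$ pairs of points, in batches $E_1,\dots,E_R$. Each batch may depend on all earlier answers. The procedure then outputs a set $C\subseteq V$ of at most $k$ centers. Let $\deg_t(v)$ be the number of pairs in $E_1,\dots,E_t$ that contain $v$, counted with repetition.

\subsection{A logarithmic ratio}

Our first adversary gives each point a level, which rises as the point is queried. It answers a new query with one more than the largest difference in level so far, unless earlier answers force a smaller value. Because of this spare unit, a rising point pulls up only those neighbors that it met while at least two levels lower, and there are few of them.

\begin{lemma}\label{lem:log}
Let $h\ge1$ be an integer, and suppose that $Q\ge n$, $(R+2)^h\le k$ and $4k(48Q/n)^{2^h-1}\le n$. For every $(R,Q)$-algorithm there is an instance with $\OPT\le1$ and $\OPT^*\le1/2$ on which $\rad(V,C)\ge h+1$.
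\end{lemma}

\begin{proof}
Let $s_1=n/4$ and $s_{i+1}=s_i^2/(12Q)$. Then $s_{i+1}\le s_i/2$, and
\[
s_{h+1}=(n/4)\bigl(n/(48Q)\bigr)^{2^h-1}\ge k .
\]
Put $D_i=2Q/s_{i+1}$ for $0\le i<h$. For $t\le R$, let $a_t(v)$ be the number of these thresholds that $\deg_t(v)$ exceeds. We add two empty batches $E_{R+1}$ and $E_{R+2}$. On $C$ we set $a_{R+1}=h$ and $a_{R+2}=h+1$; elsewhere both equal $a_R$.

\emph{The answers.} The adversary maintains a multigraph of the queried pairs, with positive integer edge lengths. Let $\dist_t$ be the shortest-path distance, possibly infinite, using the edges in $E_1,\dots,E_t$. On receiving $E_t$, the adversary defines
\begin{align*}
\ell_t(v)&=\max_{u\in V}\bigl(a_t(u)-\dist_{t-1}(u,v)\bigr),\\
\Delta_t(u,v)&=\max_{p\le t}|\ell_p(u)-\ell_p(v)|,\\
d_t(u,v)&=\min\{1+\Delta_t(u,v),\ \dist_{t-1}(u,v)\}.
\end{align*}
It answers each $uv\in E_t$ with $d_t(u,v)$, and gives the edge $uv$ length $1+\Delta_t(u,v)$. The level $\ell_t(v)$ is an integer, at least $a_t(v)$, and nondecreasing in $t$. It is at most $h$ for $t\le R+1$, and at most $h+1$ for $t=R+2$.

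\emph{Consistency.} An edge $uv\in E_q$ has length at least $|\ell_p(u)-\ell_p(v)|$ for every $p$. For $p\le q$ this holds by the choice of length. For $p>q$ it holds because $\ell_p$ is $1$-Lipschitz with respect to $\dist_{p-1}$. As $\Delta_t$ satisfies the triangle inequality, it follows that $\dist_{t-1}\ge\Delta_t$, and hence $d_t\ge\Delta_t$.

Now consider a sum $d_t(u,w)+d_t(w,v)$. If both terms are given by $\dist_{t-1}$, the sum is at least $\dist_{t-1}(u,v)$. Otherwise it is at least $1+\Delta_t(u,v)$. Thus $d_t$ is a metric.

Every edge in $E_1,\dots,E_t$ is at least as long as the $d_t$-distance between its ends. Hence $\dist_t\ge d_t$, which gives $d_{t+1}\ge d_t$. Conversely, if $uv\in E_t$ and $p>t$, then $d_p(u,v)\le\dist_t(u,v)\le d_t(u,v)$. All answers therefore agree with the metric $d=d_{R+1}$, which is our instance.

\emph{The optimum.} Classify the points by the sequence $(\ell_1(v),\dots,\ell_{R+1}(v))$. This sequence is determined by when, if ever, it reaches each of $1,\dots,h$, so there are at most $(R+2)^h\le k$ classes. Each class has diameter at most $1$, so $\OPT\le1$. Extend the metric space by one new point per class, joined to the members of the class by edges of length $1/2$. Shortest paths through the new points do not alter $d$ on $V$, and $\OPT^*\le1/2$.

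\emph{The output.} Let $T_i=\{v:\ell_{R+2}(v)\ge i\}$. We show that $|T_i|\le3s_i$, by downward induction from $i=h+1$ to $i=1$.

For $v\in T_i$, let $t$ be the first time at which $\ell_t(v)\ge i$. If $a_t(v)\ge i$, then either $v\in C$, or $i\le h$ and $\deg_R(v)>D_{i-1}$. There are at most $k+s_i\le2s_i$ such points.

Otherwise the maximum defining $\ell_t(v)$ is attained at another point. Let $uv\in E_q$, with $q<t$, be the last edge of a shortest path from that point to $v$, and let $w$ be its length. Put $j=i+w$. Then $\ell_t(u)\ge j$, so $u\in T_j$ and $i<j\le h+1$. On the other hand,
\[
a_q(u)\le\ell_q(u)\le\ell_q(v)+\Delta_q(u,v)\le(i-1)+(w-1)=j-2 .
\]
So $\deg_q(u)\le D_{j-2}$, and $uv$ is among the first $D_{j-2}$ queries involving $u$. Therefore
\[
|T_i|\le2s_i+\sum_{j=i+1}^{h+1}|T_j|D_{j-2}
\le2s_i+\sum_{j=i+1}^{h+1}3s_j\frac{2Q}{s_{j-1}}
=2s_i+\sum_{j=i+1}^{h+1}\frac{s_{j-1}}2\le3s_i .
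\]

In particular $|T_1|<n$, so some point $x$ has level zero throughout. Let $z\in C$. Since $a_{R+2}(z)=h+1$, we have $\dist_R(z,x)\ge h+1$. Since $\ell_{R+1}(z)=h$, we have $1+\Delta_{R+1}(z,x)\ge h+1$. Hence $d(x,C)\ge h+1$.
\end{proof}

\subsection{Ratios below three}

For $h=1$, Lemma~\ref{lem:log} does not exclude an ordinary ratio of $2$. A second adversary does so by hiding the optimal centers among the input points.

\begin{lemma}\label{lem:three}
Let $n$ be sufficiently large, $Q\le n^{7/4}$ and $5(R+2)\le k\le n^{1/5}$. For every $(R,Q)$-algorithm there is an instance with $\OPT=1$ on which $\rad(V,C)=3$.
\end{lemma}

\begin{proof}
Let $D=8n^{3/4}$. Initially all points are \emph{live} and no distance is fixed. There are $R+2$ steps. In step $t\le R$, let $H_t$ be the set of live points with $\deg_t(v)>D$. Let $H_{R+1}$ be the set of live points of $C$, and let $H_{R+2}$ be the set of all points still live. In step $t$ the adversary does the following.
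\begin{enumerate}
\item It chooses a set $Z_t$ of at most five live points, such that each $v\in H_t\setminus Z_t$ has an unfixed distance to some point of $Z_t$. Put $K_t=H_t\cup Z_t$.
\item It sets all unfixed distances within $K_t$ to $1$, and all unfixed distances from $K_t$ to other live points to $3$. The points of $K_t$ cease to be live.
\item If $t\le R$, it sets the distance of every pair of live points in $E_t$ to $2$. All distances in $E_t$ are now fixed, and it reports them.
\end{enumerate}

At most $2Q/D+k+5(R+1)\le n/2$ points cease to be live before the last step. At the start of any step, each live point has at most $D$ fixed distances to other live points. Five independent uniformly random live points therefore fail to serve as $Z_t$ with probability at most $n(2D/n)^5<1$. So $Z_t$ exists.

All distances lie in $\{1,2,3\}$. Distance $1$ occurs only within a set $K_t$, and each $K_t$ has diameter at most $2$, so the triangle inequality holds. The sets $Z_t$ contain at most $k$ points in all and cover $V$ within distance $1$.

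Each point of $C$ ceases to be live by step $R+1$. It is then at distance $3$ from all but at most $D$ of the points that remain live. Since $|K_{R+2}|\ge n/2>kD$, some point is at distance $3$ from all of $C$.
\end{proof}

\subsection{Consequences for MapReduce}

\begin{theorem}\label{thm:lower}
Fix $r\ge2$, and let $h=\lfloor\log_2r\rfloor$ and $\gamma=1/(5r^2)$. Consider a deterministic $R$-round algorithm with capacity $O(c_rn^\gamma)$ and total space $O(n^{1+\gamma})$. Let $n$ be sufficiently large and $k\le n^\gamma$.
\begin{enumerate}
\item[(a)] If $R\le k^{1/h}-2$, its strong ratio is at least $2h+2$ and its ratio is at least $h+1$.
\item[(b)] If $R\le k/5-2$, its ratio is at least $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_t$ consist of all pairs that share a reducer in round $t$. It is determined by the distances in earlier batches, and its size is at most the capacity times the total space. As $R\le k\le n^\gamma$ and $c_r\le n^{1/r+\gamma}$, there are $O(n^{1+1/r+4\gamma})$ pairs in all. We thus have an $(R,Q)$-algorithm with $Q=n^{1+1/r+1/r^2}\le n^{7/4}$, and Lemma~\ref{lem:three} gives~(b). Since $2^h-1\le r-1$,
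\[
4k(48Q/n)^{2^h-1}=O\bigl(n^{\gamma+1-1/r^2}\bigr)=o(n),
\]
and Lemma~\ref{lem:log} gives~(a).
\end{proof}

For $\log^{4h}n\le k\le n^\gamma$, part~(a) covers all algorithms with $O(\log^3n)$ rounds, so the strong ratio in Theorem~\ref{thm:upper}(b) is optimal. When $r$ is a power of two, it is attained in a constant number of rounds. The number of rounds in part~(b) is tight up to a constant factor, since \gon can be simulated in $O(k)$ rounds.

\section{The sampling approach}

We now improve the ratio of \mrg by randomization, without adding any rounds. The algorithms in this section can fail only by overflowing a reducer, which is detectable.

Both algorithms use the mapper to send a sample to every reducer, already in the first round. This is why the bound of Chiplunkar et al.~\cite{ckr} does not apply. In a model that charges separately for the first map, or limits the number of copies of a record, the broadcasts cost additional rounds.

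Let $S$ contain each point of a set $U$ independently with probability $p$. A \emph{probe} specifies an ordered list of points of $U$, and returns the first one that lies in $S$, if any. It \emph{passes over} all earlier points of the list, or the whole list if it returns nothing.

\begin{lemma}\label{lem:probe}
Suppose that a procedure accesses $S$ only through adaptively chosen probes, at most $K$ of which return a point. If $L\ge2K$, then with probability at least $1-e^{-L/8}$ it passes over at most $L/p$ distinct points.
\end{lemma}

\begin{proof}
Toss the coin of each point when a probe first inspects it. At most $K$ heads appear. If more than $L/p$ points are passed over, then the first $\lceil L/p\rceil$ tosses contain at most $L/2$ heads, while their expected number is at least $L$. The Chernoff bound gives the result.
\end{proof}

\subsection{Two rounds}

Algorithm~\ref{alg:two} avoids guessing the optimal radius by keeping every prefix of a run of \gon available for the second round. For a failure probability $\delta\le1/2$, put $L=2k+8\ln(2/\delta)$ and $s=\sqrt{nL}$. Here and in Section~\ref{sec:many} we assume $L<n$, since otherwise one reducer suffices.

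\begin{algorithm}
\caption{$\texttt{Prefixes}(V,k)$}
\label{alg:two}
\begin{algorithmic}[1]
\small
\STATE The mapper splits $V$ evenly among $\lceil n/s\rceil$ reducers. It samples $S\subseteq V$ at rate $s/n$, and sends $S$ and the first point $v_1$ to all of them.
\STATE Every reducer sets $G_1=\{v_1\}$ and, for $j<k$, forms $G_{j+1}$ by adding the point of $S$ farthest from $G_j$, if any. Let $\rho_j=\rad(S,G_j)$.
\STATE Every reducer outputs its points $x$ such that $d(x,G_j)>\rho_j$ for some $j\le k$. Let $W$ be the set of all these points.
\STATE The mapper sends $W$, the ordered set $G_k$ and $\rho_1,\dots,\rho_k$ to one reducer.
\STATE For each $j\le k$, this reducer extends $G_j$ to $C_j$ by $k-j$ farthest-point steps on $W$.
\RETURN the set $C_j$ minimizing $\max\{\rho_j,\rad(W,C_j)\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Algorithm~\ref{alg:two} takes two rounds and has strong ratio $2$. With probability at least $1-\delta$, it uses capacity $O\bigl(\sqrt{n(k+\log(1/\delta))}\bigr)$ and total space $O(n)$.
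\end{theorem}

\begin{proof}
Every point outside $W$ is within $\rho_j$ of $G_j$. Hence $\rad(V,C_j)\le\max\{\rho_j,\rad(W,C_j)\}$ for every $j$. By Lemma~\ref{lem:gon}, $\rho_k\le2\OPT^*$. Let $j$ be the least index with $\rho_j\le2\OPT^*$. Then $G_j$ is a $2\OPT^*$-separated set of $j$ points, and Lemma~\ref{lem:gon} gives $\rad(W,C_j)\le2\OPT^*$. This proves the ratio.

Line~2 can be performed by $k$ probes, the $j$th of which lists $V$ by decreasing distance from $G_j$. Every point of $W$ is passed over. By Lemma~\ref{lem:probe}, $|W|\le Ln/s=s$ except with probability $\delta/2$. By the Chernoff bound, $|S|\le2s$ except with probability $e^{-s/3}\le\delta/2$.
\end{proof}

\subsection{More rounds}\label{sec:many}

Let $0<\eps\le1$, and put $\eta=\eps/8$, $J=\lceil\log_{1+\eta}(1/\eta)\rceil$ and $\Lambda=(1+\eta)^J\ge1/\eta$. For $0\le i<J$, we maintain a set $N_i$, initially empty, and a threshold $\tau_i$, initially zero. The threshold takes values in $\mathcal T_i=\{0\}\cup\{(1+\eta)^i\Lambda^z:z\in\mathbb Z\}$. To \emph{update} with a set $S$, we do the following for each $i$.
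\begin{enumerate}
\item Let $\rho$ be the radius that \gon achieves on $N_i\cup S$. Replace $\tau_i$ by the least element of $\mathcal T_i$ that is at least $\max\{\tau_i,\rho\}$.
\item Scan $N_i$ and then $S$, in order of number, keeping each point farther than $\tau_i$ from those already kept. If $k+1$ points are kept, multiply $\tau_i$ by $\Lambda$ and restart the scan. The points kept by the completed scan become $N_i$.
\end{enumerate}
There is at most one restart, because no $k+1$ points of $N_i\cup S$ are $2\rho$-separated.

\begin{theorem}\label{thm:many}
Let $r\ge2$ and $L=6J(k+1)+8\ln(2r/\delta)=O\bigl(k\eps^{-1}\log(2/\eps)+\log(r/\delta)\bigr)$. There is an $r$-round algorithm with strong ratio $2+\eps$ that, with probability at least $1-\delta$, uses capacity $O(L(n/L)^{1/r})$ and total space $O(n)$.
\end{theorem}

\begin{proof}
Put $s=L(n/L)^{1/r}$ and $n_t=n(L/s)^{t-1}$, so that $n_r=s$. Split $U_1=V$ evenly among $\lceil n/s\rceil$ reducers. In round $t<r$, the mapper samples $S_t\subseteq U_t$ at rate $s/n_t$, and sends $S_t$ and all pairs $(\tau_i,N_i)$ to every reducer. Each reducer updates with $S_t$, and retains its own points of
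\[
U_{t+1}=\{x\in U_t:d(x,N_i)>\tau_i\text{ for some }i\}.
\]
In round $r$, one reducer updates with all of $U_r$, so that $U_{r+1}=\emptyset$. It returns the set $N_i$ with the smallest $\tau_i$.

\emph{Ratio.} Let $\tau_i^*$ be the least element of $\mathcal T_i$ that is at least $2\OPT^*$. We always have $\tau_i\le\tau_i^*$, because $\rho\le2\OPT^*$ and a restart occurs only when $0<\tau_i<2\OPT^*$. Moreover, $\min_i\tau_i^*\le2(1+\eta)\OPT^*$.

We claim that $\rad(V\setminus U_{t+1},N_i)\le(1+2\eta)\tau_i$ after round $t$. The points discarded in round $t$ are within $\tau_i$ of $N_i$, so consider those discarded earlier. If $\tau_i$ is unchanged, the old set $N_i$ is kept in full, as it is $\tau_i$-separated. Otherwise the old threshold was at most $\eta\tau_i$, and the old set lies within $\tau_i$ of the new one. These points are then within $(1+2\eta)\eta\tau_i+\tau_i\le(1+2\eta)\tau_i$ of $N_i$. The claim follows, and the strong ratio is at most $2(1+\eta)(1+2\eta)\le2+\eps$.

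\emph{Capacity.} Condition on the earlier rounds, and suppose that $|U_t|\le n_t$. For each $i$, running \gon and finding its radius takes at most $k+1$ probes. A scan repeatedly probes the points of $U_t$ farther than $\tau_i$ from those kept, and at most $k+1$ of these probes return a point. The last probe of the completed scan passes over every $x\in U_t$ with $d(x,N_i)>\tau_i$.

Lemma~\ref{lem:probe}, with $K=3J(k+1)$, therefore gives $|U_{t+1}|\le Ln_t/s=n_{t+1}$, except with probability $\delta/(2r)$. Also $|S_t|\le2s$, except with probability $e^{-s/3}\le\delta/(2r)$. By a union bound over the rounds, every reducer holds $O(s)$ words with probability at least $1-\delta$.
\end{proof}

\section{Conclusion}

The linear loss in the multi-round guarantee of \mrg is avoidable. With capacity close to $c_r$, linear total space and polylogarithmically many rounds, the best strong ratio of a deterministic algorithm is $2\lfloor\log_2r\rfloor+2$, and the best ordinary ratio is $\Theta(\log r)$. With randomization, the ratio need not depend on $r$, and no extra rounds are required.

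\subsection*{Future work}

Our bounds on the ordinary deterministic ratio differ by up to a factor of two; for $r\in\{2,3\}$ it lies between $3$ and $4$. We also do not know whether Lemma~\ref{lem:finish} can be implemented in a constant number of rounds, which would give the optimal strong ratio in constant rounds for every $r$. Finally, can the $\eps$ in Theorem~\ref{thm:many} be removed for $r\ge3$, at the same capacity?

\end{document}
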